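# The prior probability of outperforming a Bayes estimator in a high dimensional Gaussian framework

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean of a Hilbert valued Gaussian random variable, with known trace class covariance $C$, is estimated by the posterior mean under an arbitrary prior. Bounds are derived for the prior probability of the parameters at which a competitor has a smaller quadratic risk by a given amount. Outside a set of prior probability $e^{-x}$, the advantage of the sample mean, scaled by the sample size, is at most $4\|C\|_{HS}\sqrt x+4\|C\|x$. For $x\ge1$, the advantage of any estimator is at most $\operatorname{tr}C\cdot\operatorname{erf}\big(x\|C\|_{HS}/(2\operatorname{tr}C)\big)$ plus a multiple of the former quantity. When $C$ is the identity of $\mathbb R^d$, the first bound has the optimal order for $x$ between an absolute constant and $d$, and the second is asymptotically exact for $1\ll x\ll d$. In the white noise model, if a Sobolev norm has an exponential moment under the prior, the posterior mean matches any given sequence of estimators at prior-almost every parameter, up to a remainder polynomially smaller than the minimax rate.

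**AMS subject classifications:** Primary 62C10; secondary 62G20, 94A15.

**Keywords and phrases:** Bayesian estimation, competitive optimality, Hilbert valued Gaussian random variable, preference relation, random codes.

## 1. Introduction

Bosq and Ruiz-Medina [1] compare Bayesian and classical estimators of infinite-dimensional parameters. Besides proving their asymptotic equivalence, they ask at which parameter values one estimator is preferable to the other. For a Gaussian mean and a conjugate prior commuting with the covariance, they obtain explicit bounded regions where the Bayes estimator wins. For a general prior no such description can be expected. One may nevertheless ask *how much prior probability can be carried by the parameters at which the Bayes estimator loses, and by how much it can lose there*. Bayes optimality only controls an average. By itself, it allows a competitor to halve the risk on half of the prior mass and to pay for this on the other half.

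The available answers concern other criteria. Doob's theorem [6] gives consistency at prior-almost every parameter, and Ritov, Bickel, Gamst and Kleijn [13] give a version with rates. Competitive optimality is known for code lengths (see [5]) and for cumulative prediction errors (see [14]). The closest result is Verdú's identity [16]: the excess risk of a posterior mean computed from a wrong prior, integrated over all signal-to-noise ratios, is twice a Kullback–Leibler divergence. It controls an average over sample sizes, but not a prescribed sample size. For a fixed noise level, Chen [3] bounds the risk of a mismatched scalar posterior mean under moment and tail conditions. Dytso et al. [7] study phase transitions of the Bayes risk in dimension $d$, whose width $d^{-1/2}$ is also the scale behind our results.

The present paper treats every prior and every finite sample size, for the mean of a Hilbert valued Gaussian variable with known covariance. Theorem 1 concerns the classical estimator, and Theorem 2 an arbitrary competitor, which may be designed with knowledge of the prior. Theorem 3 gives matching lower bounds in the isotropic $d$-dimensional case. In that case, for fixed $0<a<1$ and $d\to\infty$, the largest prior probability with which the Bayes estimator can be beaten by a fraction $a$ of the classical risk is

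$$\exp\big\{-(2\operatorname{erf}^{-1}(a)+o(1))\sqrt d\big\}.$$

If the competitor is the sample mean, this probability is at most $e^{-a^2d/64}$. Theorem 4 gives a dimension-free bound in the white noise model, under a moment condition on the prior. To our knowledge, none of these bounds was known.

The upper bounds start from the identities of Brown [2] and Stein [15]. The main additional step is an integration by parts localized according to the size of the noise. The lower bounds use random point configurations near capacity, as in the unconstrained Gaussian channel of Poltyrev [12] and of Ingber, Zamir and Feder [8].

Section 2 introduces the notation and a reduction to finite dimension. Sections 3 and 4 contain the upper bounds, and Section 5 the lower bounds. Section 6 deals with the white noise model.

## 2. Preference sets in Hilbert spaces

Let $H$ be a real separable Hilbert space, of finite or infinite dimension. Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(\theta,C)$, where $C$ is injective and in the trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $v_j$. Set

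$$\tau=\sum_j\lambda_j,\qquad \sigma=\Big(\sum_j\lambda_j^2\Big)^{1/2},\qquad R(\theta,T)=nE_\theta\|T-\theta\|^2 .$$

Thus $R(\theta,\bar X_n)=\tau$. Estimators are Borel functions of the sample, and $K$ denotes an absolute constant whose value may change.

A prior $\mu$ is any Borel probability on $H$. We write $P_\mu$ and $E_\mu$ for the joint law of parameter and data, and its expectation. With $\varepsilon=\bar X_n-\theta$, the Bayes estimator is

$$\tilde\theta^\mu=\bar X_n-E_\mu(\varepsilon\mid\bar X_n).$$

This is the posterior mean, and no moment of $\mu$ is needed to define it. Its risk is finite, and independent of the version chosen, for $\mu$-almost every $\theta$. The *advantage* of an estimator $T$ is

$$\Delta(\theta,T)=R(\theta,\tilde\theta^\mu)-R(\theta,T).$$

For $x>0$, the largest advantage attainable with prior probability $e^{-x}$ is

$$G_C(x)=\sup\big\{t:\ \mu\{\Delta(\cdot,T)\ge t\}\ge e^{-x}\text{ for some }\mu\text{ and }T\big\}.$$

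We write $G^0_C(x)$ for the same supremum with $T=\bar X_n$. By sufficiency and a change of scale, neither quantity depends on $n$. In the proofs we take $n=1$ and write $X$ for the observation.

**Lemma 1.** *Let $\nu$ be a probability with $\nu\le e^x\mu$.*

(i) *For every $T$,*
$$\int\Delta(\theta,T)\,d\nu\le\mathcal R(\nu,\mu):=E_\nu\|\tilde\theta^\nu-\tilde\theta^\mu\|^2 .$$

(ii) *If $\int\Delta(\theta,T)\,d\nu\le t$ for all such $\nu$, then $\mu\{\Delta(\cdot,T)>t\}<e^{-x}$.*

(iii) *The quantities $\mathcal R(\nu,\mu)$ and $\int R(\theta,\tilde\theta^\mu)\,d\nu$ are the limits of their counterparts in the models projected on $v_1,\dots,v_k$.*

**Proof.** Under $P_\nu$, the estimator $\tilde\theta^\nu$ minimizes the mean square error, and that of $\tilde\theta^\mu$ exceeds it by $\mathcal R(\nu,\mu)$. This gives (i). If (ii) failed, conditioning $\mu$ on $\{\Delta>t\}$ would give a contradiction.

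Let $\Pi_k$ be the projection on the first $k$ eigenvectors. By martingale convergence, $E_\mu(\Pi_k\varepsilon\mid\Pi_kX)\to E_\mu(\varepsilon\mid X)$ in $L^2(P_\mu)$. The convergence also holds in $L^2(P_\nu)$, because $P_\nu\le e^xP_\mu$. The same argument applies to $E_\nu(\varepsilon\mid X)$, and (iii) follows. ∎

The upper bounds below are continuous in $(\tau,\sigma)$, so it suffices to prove them in dimension $k<\infty$. In the coordinates $Y_j=\langle X,v_j\rangle/\sqrt{\lambda_j}$, the model is $Y=\xi+Z$, with $Z$ standard Gaussian. The loss is associated with $\langle a,b\rangle_\Lambda=\sum_j\lambda_ja_jb_j$.

Let $p$ be the density of $Z$, and let $m=\mu*p$ and $m_\nu=\nu*p$, the priors now being laws of $\xi$. Put

$$s=\nabla\log m,\quad s_\nu=\nabla\log m_\nu,\quad D=\sum_j\lambda_j\partial_js_j,\quad Q=|Z|_\Lambda^2,\quad \bar Q=E_\mu(Q\mid Y).$$

Differentiation under the integral gives $\partial_j^2m/m=E_\mu(Z_j^2-1\mid Y)$ and

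$$s=-E_\mu(Z\mid Y),\qquad s_\nu=-E_\nu(Z\mid Y),\qquad D+|s|_\Lambda^2=\bar Q-\tau. \tag{1}$$

Finally, $\ell=\log(m_\nu/m)$ satisfies $\ell\le x$ and $E_\nu e^{-\ell}=1$. Hence $P_\nu(\ell<-u)\le e^{-u}$, and

$$\ell\le x,\qquad E_\nu\ell_-^2\le2,\qquad \mathcal R(\nu,\mu)=E_\nu|\nabla\ell|_\Lambda^2. \tag{2}$$

**Remark 1.** We have $E_\mu(e^{|Z|^2/4}\mid Y=y)\le1/m(y)$, and $m(y)$ is bounded below by a positive multiple of $e^{-|y|^2}$. So $\log m$ and its first two derivatives have polynomial growth, and the same holds for $\log m_\nu$. Gaussian integration by parts is therefore valid for each fixed $\xi$. The resulting terms are integrable under $P_\nu$, by (1), (2) and $P_\nu\le e^xP_\mu$.

## 3. Comparison of the Bayesian and classical estimators

Write $b(x)=2\sigma\sqrt x+2\lambda_1x$.

**Lemma 2.** *If $\nu\le e^x\mu$, then $E_\nu(\bar Q-\tau)\le b(x)$. If moreover $x\ge1$, then*

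$$E_\nu(\bar Q-\tau)_+\le2b(x),\qquad E_\nu\sum_j\lambda_j^2s_j^2\le5\sigma^2x .$$

**Proof.** For $0<u<1/(2\lambda_1)$, expansion of the logarithm gives, as in [9],

$$\log Ee^{u(Q-\tau)}\le h(u):=\frac{u^2\sigma^2}{1-2u\lambda_1}.$$

By the conditional Jensen inequality, $E_\nu e^{u(\bar Q-\tau)}\le e^{x+h(u)}$. Hence $E_\nu(\bar Q-\tau)\le\inf_u\,(x+h(u))/u=b(x)$.

For the positive part, the inequality $e^{ua_+}\le1+e^{ua}$ replaces $x$ by $x+\log2\le2x$, and $b(2x)\le2b(x)$.

For the last bound, use $s_j^2\le E_\mu(Z_j^2\mid Y)$ and apply the first bound with the weights $\lambda_j^2$. This gives $\sigma^2+2\lambda_1\sigma\sqrt x+2\lambda_1^2x\le5\sigma^2x$. ∎

**Theorem 1.** *For every prior $\mu$, every $n$ and every $x>0$,*

$$\mu\big\{\theta:\ R(\theta,\tilde\theta^\mu)>\tau+4\sigma\sqrt x+4\lambda_1x\big\}<e^{-x}.$$

*More precisely, $\int R(\theta,\tilde\theta^\mu)\,d\nu\le\tau+2b(x)$ whenever $\nu\le e^x\mu$.*

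**Proof.** The estimation error is $Z+s$, and $E_\nu\langle Z,s\rangle_\Lambda=E_\nu D$. By (1),

$$\int R(\theta,\tilde\theta^\mu)\,d\nu-\tau=E_\nu\big(2D+|s|_\Lambda^2\big)=2E_\nu(\bar Q-\tau)-E_\nu|s|_\Lambda^2. \tag{3}$$

The result follows from Lemmas 1 and 2. ∎

Thus, when $\sigma/\tau$ is small, every Bayes estimator has risk at most slightly above the classical one on most of its prior mass.

## 4. Comparison with an arbitrary estimator

Let $\Phi$ and $\phi$ be the distribution function and density of a real standard Gaussian variable $\zeta$. Recall that $\operatorname{erf}(y)=2\Phi(\sqrt2y)-1\le2y/\sqrt\pi$ for $y\ge0$.

**Theorem 2.** *For every $x\ge1$,*

$$G_C(x)\le\tau\operatorname{erf}\Big(\frac{\sigma x}{2\tau}\Big)+K\big(\sigma\sqrt x+\lambda_1x\big).$$

*The same bound holds for $\mathcal R(\nu,\mu)$ whenever $\nu\le e^x\mu$.*

**Proof.** By Lemma 1, it suffices to bound $\mathcal R=\mathcal R(\nu,\mu)$ in finite dimension. Since $\nabla\ell=s_\nu-s$, equations (1) and (2) give

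$$\begin{aligned}\mathcal R&=E_\nu\langle\nabla\ell,s_\nu\rangle_\Lambda-E_\nu\langle s_\nu,s\rangle_\Lambda+E_\nu|s|^2_\Lambda\\&=-E_\nu\langle\nabla\ell,Z\rangle_\Lambda+E_\nu(\bar Q-\tau).\end{aligned} \tag{4}$$

The last term is at most $b(x)$. We split the first one according to the size of the noise.

*Step 1: the standardized noise.* Put

$$W=\frac{Q-\tau}{\sqrt2\,\sigma},\qquad V=\frac1{\sigma^2}\sum_j\lambda_j^2Z_j^2,\qquad\eta=\frac{\lambda_1}\sigma .$$

Then $EW^2=EV=1$ and $E(V-1)^2\le2\eta^2$, and the fourth moments of $W$ and $V$ are at most $K$. Let $f$ be Lipschitz, and let $g$ be smooth, with $g$ and $\nabla g$ of polynomial growth. Integration by parts gives

$$E\big[f(W)\langle\nabla g(Z),Z\rangle_\Lambda\big]=\sqrt2\,\sigma\,E\big[g(Z)\{Wf(W)-f'(W)V\}\big]. \tag{5}$$

In particular, taking $g=1$,

$$E[Wf(W)]=E[f'(W)V]. \tag{6}$$

If $h$ is $L$-Lipschitz, Stein's equation $f'(w)-wf(w)=h(w)-Eh(\zeta)$ has a solution with $|f'|\le L$ (see [4], Lemma 2.4). As in [11], (6) then yields

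$$|Eh(W)-Eh(\zeta)|\le L\,E|1-V|\le\sqrt2\,\eta L. \tag{7}$$

Now define

$$c=\frac{\sigma x}{\sqrt2\,\tau},\qquad\psi(w)=\min\big\{1,e^{(w^2-c^2)/2}\big\}.$$

Note that $\psi'(w)=w\psi(w)1_{\{|w|<c\}}$, so that $|\psi'(w)|\le\min(|w|,c)$.

*Step 2: the part weighted by $\psi(W)$.* By (5), applied for each fixed $\xi$,

$$I_1:=-E_\nu\big[\psi(W)\langle\nabla\ell,Z\rangle_\Lambda\big]=-\sqrt2\,\sigma E_\nu(\ell M),$$

where

$$M=W1_{\{|W|\ge c\}}+\psi'(W)(1-V).$$

We have $EM=0$ by (6), and $EM^2\le K$. Since $-\ell M\le xM_-+\ell_-M_+$, (2) gives

$$-E_\nu(\ell M)\le\tfrac x2E|M|+K .$$

Apply (6) to the Lipschitz function $f(w)=\operatorname{sgn}(w)(\psi(w)-\psi(0))$, whose derivative is $|\psi'|$. We obtain

$$E\big[|W|1_{\{|W|\ge c\}}\big]=e^{-c^2/2}E|W|+E\big[|\psi'(W)|(V-1)\big].$$

By (7), $E|W|\le\sqrt{2/\pi}+\sqrt2\eta$. By the Cauchy–Schwarz inequality, $E|\psi'(W)(V-1)|\le\sqrt2\eta$. Hence $E|M|\le2\phi(c)+3\sqrt2\eta$. As $\sqrt2\sigma x=2c\tau$,

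$$I_1\le2\tau c\,\phi(c)+3\lambda_1x+K\sigma. \tag{8}$$

*Step 3: the part weighted by $\chi=1-\psi(W)$.* This part equals $I_2+I_3$, where

$$I_2=-E_\nu\big[\chi\langle s_\nu,Z\rangle_\Lambda\big],\qquad I_3=E_\nu\big[\chi\langle s,Z\rangle_\Lambda\big].$$

We have $0\le\chi\le1$ and $-\langle s_\nu,Z\rangle_\Lambda\le\frac12\{E_\nu(Q\mid Y)+Q\}$. Therefore

$$I_2\le\tau E\chi+E|Q-\tau|\le\tau E\chi+\sqrt2\sigma .$$

Moreover, $E[1-\psi(\zeta)]=\int_{-c}^c(\phi(w)-\phi(c))\,dw$. By (7) with $L=c$,

$$I_2\le\tau\{2\Phi(c)-1-2c\,\phi(c)\}+\lambda_1x+\sqrt2\sigma. \tag{9}$$

In $I_3$ we integrate by parts:

$$I_3=E_\nu(\chi D)-\frac{\sqrt2}{\sigma}E_\nu\Big[\psi'(W)\sum_j\lambda_j^2s_jZ_j\Big].$$

By (1), $\chi D\le(\bar Q-\tau)_+$. The Cauchy–Schwarz inequality and Lemma 2 then give

$$I_3\le2b(x)+\sqrt2\,\big(E[W^2V]\big)^{1/2}(5\sigma^2x)^{1/2}\le2b(x)+K\sigma\sqrt x. \tag{10}$$

Insert (8), (9) and (10) in (4). The terms in $c\,\phi(c)$ cancel, and $2\Phi(c)-1=\operatorname{erf}(\sigma x/(2\tau))$. ∎

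## 5. Optimality of the bounds in the isotropic case

In this section $H=\mathbb R^d$ and $C=I$, so that $\tau=d$, $\sigma=\sqrt d$ and $\lambda_1=1$. The extremal priors depend on $d$, $x$ and, through a change of scale, on $n$.

**Theorem 3.** *There are absolute constants $K$ and $x_0$ such that the following hold.*

(i) *For $1\le x\le d$,*
$$-K\sqrt d\ \le\ G_I(x)-d\operatorname{erf}\Big(\frac x{2\sqrt d}\Big)\ \le\ K\sqrt{dx}.$$

(ii) *For $x_0\le x\le d$,*
$$\sqrt{dx}/50\ \le\ G_I^0(x)\ \le\ 8\sqrt{dx}.$$

The upper bounds follow from Theorems 1 and 2. For the lower bounds we may assume $d\ge2$, and we first collect some elementary facts.

Let $f_d$ be the $\chi^2_d$ density. Let $p_v$ be the value of $p$ on $\{|z|^2=v\}$, and $\operatorname{vol}(v)$ the volume of $\{|z|^2\le v\}$. Then

$$p_v\operatorname{vol}(v)=2f_{d+2}(v),\qquad vf_d(v)=d\,f_{d+2}(v),\qquad\sup f_d\le K/\sqrt d. \tag{11}$$

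For $w\ge0$ we have $f_d(d+w)\ge f_d(d)(1+w/d)^{-1}e^{-w^2/(4d)}$. Integrating over $[u,u+\sqrt d]$ and using Stirling's formula gives an absolute $\kappa>0$ such that

$$P(\chi_d^2>d+u)\ge\kappa e^{-u^2/(2d)},\qquad0\le u\le d. \tag{12}$$

Let $\theta_1,\dots,\theta_N$ be i.i.d. uniform on $[0,L]^d$, with $N/L^d\to\rho>0$ as $L\to\infty$. Let $Y$ be the sum of $Z$ and a further independent uniform point. With $z_i=\theta_i-Y$, put

$$U=\sum_ip(z_i),\qquad S=\sum_ip(z_i)z_i,\qquad\Sigma=\sum_ip(z_i)(|z_i|^2-d).$$

As $L\to\infty$, the vector $(Z,U,S,\Sigma)$ converges in law to the same vector built from a Poisson process $\{z_i\}$ of intensity $\rho$, independent of $Z$. Indeed, the points in a fixed ball converge in law. The expected absolute contribution of the other points tends to zero with the radius, uniformly in $L$. We call this the *Poisson limit*.

### 5.1. Lower bound for an arbitrary competitor

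Take $\rho=p_{d-x}$, and let $\mu$ be uniform on $\theta_1,\dots,\theta_N$. Let $N'=\lceil2e^{-x}N\rceil$. For large $L$ we have $N'\le N$, and $N'/L^d\to2p_{d+x}$.

Let $T(y)$ be the nearest of $\theta_1,\dots,\theta_{N'}$ if its squared distance to $y$ is at most $d+x$. Otherwise let $T(y)=y$. Suppose that $Y=\theta_1+Z$, and form $U$ and $S$ from the points with $i\ge2$.

*The competitor.* Let $B$ be the event that $|z_i|^2\le d+x$ for some $2\le i\le N'$. By (11), $P(B\mid Z)\le K/\sqrt d$ for large $L$. Hence

$$|T-\theta_1|^2\le|Z|^21_{\{|Z|^2>d+x\}}+r_1,$$

where $r_1=1_B(2|Z|^2+4d)$ satisfies $Er_1\le K\sqrt d$.

*The Bayes estimator.* Its error is $\alpha(Z+S/U)$, where $\alpha=U/(p(Z)+U)$. Since $1-2p(Z)/U\le\alpha^2\le1$,

$$|\tilde\theta^\mu-\theta_1|^2\ge|Z|^21_{\{|Z|^2>d-x\}}-r_2,$$

where

$$r_2=\min\Big\{|Z|^2,\ \frac2U\Big(|Z|^2p(Z)1_{\{|Z|^2>d-x\}}+|\langle Z,S\rangle|\Big)\Big\}.$$

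As $r_2\le|Z|^2$, its expectation converges to the one in the Poisson limit, which we now bound.

Let $U'$ be the part of $U$ coming from the points with $|z_i|^2>d$. By (11) and (12),

$$EU'\ge\kappa\rho,\qquad\operatorname{Var}U'=\rho^2\int_d^\infty e^{-(v-d+x)/2}f_d(v)\,dv\le K\rho^2/\sqrt d .$$

Thus $P(U<\kappa\rho/2)\le K/\sqrt d$. Also,

$$E\big[|Z|^2p(Z)1_{\{|Z|^2>d-x\}}\big]=\rho d\int_{d-x}^\infty e^{-(v-d+x)/2}f_{d+2}(v)\,dv\le K\rho\sqrt d .$$

By independence of $Z$ and the process, $E|\langle Z,S\rangle|\le E|S|\le\rho\sqrt d$. Splitting according to whether $U<\kappa\rho/2$ now gives $Er_2\le K\sqrt d$.

*Conclusion.* By (11) and the Berry–Esseen theorem,

$$g:=E\big[|Z|^21_{\{d-x<|Z|^2\le d+x\}}\big]=d\,P(|\chi^2_{d+2}-d|\le x)\ge d\operatorname{erf}\Big(\frac x{2\sqrt d}\Big)-K\sqrt d .$$

Fix a large $L$. By symmetry, for every $i\le N'$,

$$\Delta(\theta_i,T)\ge g-\gamma_i,$$

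where $\gamma_i\ge0$ is a function of the configuration and $E\gamma_i\le K\sqrt d$. Choose a configuration for which the average of the $\gamma_i$ is at most $K\sqrt d$. At least $N'/2$ of them are then at most $2K\sqrt d$, and the corresponding points have prior probability at least $e^{-x}$. This proves (i). ∎

### 5.2. Lower bound for the classical estimator

Put $u=\sqrt{dx}\le d$, $v=d+u$, $\rho=1/\operatorname{vol}(v)$ and $\omega=e^{-3x/4}$. Let $\nu$ be uniform on $[0,L]^d$, and

$$\mu=\omega\nu+\frac{1-\omega}N\sum_i\delta_{\theta_i}.$$

By (1) and (3),

$$\int\Delta(\theta,X)\,d\nu=E_\nu(\bar Q-d)-E_\nu\langle s_\nu,s\rangle. \tag{13}$$

The last term tends to zero as $L\to\infty$, uniformly in the configuration. Indeed, $E_\nu|s|^2\le d/\omega$, while $s_\nu(Y)$ tends to zero in probability and is bounded in $L^4$.

Under $P_\nu$, with the configuration random, $\bar Q-d\ge-d$ converges in law to $\Sigma/(U+\omega'\rho)$, where $\omega'=\omega/(1-\omega)$. In the Poisson limit, set $z_*=\min_i|z_i|^2$ and $\alpha=U/(U+\omega'\rho)$. Then

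$$\frac\Sigma{U+\omega'\rho}\ge\alpha(z_*-d)\ge\alpha u-(v-z_*)_+ .$$

For $0\le w\le v$ we have $P(z_*\le v-w)\le(1-w/v)^{d/2}\le e^{-w/4}$. Hence $E(v-z_*)_+\le4$.

To bound $E\alpha$, let $q=P(\chi_d^2>v)$, and let $U'$ be the part of $U$ coming from $|z_i|^2>v$. Since $f_d(v+w)\ge f_d(v)e^{-w/2}$, we have $q\ge2f_d(v)$. By (11),

$$EU'=\rho q,\qquad\operatorname{Var}U'\le\rho qp_v=2\rho^2qf_{d+2}(v)\le2\rho^2q^2 .$$

The Paley–Zygmund inequality gives $P(U\ge\rho q/2)\ge1/12$. By (12), $q\ge\kappa e^{-x/2}\ge2\omega'$ if $x_0$ is large. Therefore $E\alpha\ge1/24$.

Take $x_0$ large enough that $u/24-4>u/25$, which is possible since $u\ge x$. By (13) and Fatou's lemma, there are an $L$ and a configuration such that

$$\int\Delta(\theta,X)\,d\nu>u/25. \tag{14}$$

Let $A=\{\Delta(\cdot,X)\ge u/50\}$, and suppose that $\nu(A)<e^{-x/4}$. Choose $A'\supset A$ with $\nu(A')=e^{-x/4}$. Then $\nu(\cdot\mid A')\le e^x\mu$, so Theorem 1 bounds the left side of (14) by $8ue^{-x/4}+u/50$. This contradicts (14) if $x_0$ is large. Hence $\mu(A)\ge\omega e^{-x/4}=e^{-x}$, which proves (ii). ∎

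**Corollary 1.** *Let $C=I$ and $d\to\infty$. If $x\to\infty$ and $x/d\to0$, then $G_I(x)\sim d\operatorname{erf}(x/(2\sqrt d))$. For fixed $0<a<1$,*

$$\sup_{\mu,T}\mu\{\Delta(\cdot,T)\ge ad\}=\exp\big\{-(2\operatorname{erf}^{-1}(a)+o(1))\sqrt d\big\},$$

*whereas $\sup_\mu\mu\{\Delta(\cdot,\bar X_n)\ge ad\}\le e^{-a^2d/64}$.*

**Proof.** The main term in Theorem 3(i) has order $\min(x\sqrt d,d)$, which gives the first assertion. In particular, $G_I(y\sqrt d)/d\to\operatorname{erf}(y/2)$ for each $y>0$, which gives the second. The last one is Theorem 1 with $x=a^2d/64$. ∎

## 6. Estimation in the Cameron–Martin norm

Suppose now that $H$ is infinite-dimensional, that $\theta\in C^{1/2}H$, and that the loss is $\|C^{-1/2}(T-\theta)\|^2$. This is the white noise model

$$Y^{(n)}=\xi+n^{-1/2}Z,\qquad\xi\in l^2,\qquad\mathcal L_n(\xi,T)=E_\xi|T(Y^{(n)})-\xi|^2 .$$

All the weights equal one, so the preceding bounds are infinite. The role of $\sigma$ is taken by the accuracy attainable from half of the sample,

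$$a_x(n)=\inf_{\hat\xi}\big(E_\mu|\hat\xi(Y^{(n/2)})-\xi|^x\big)^{1/x}.$$

**Theorem 4.** *Let $x\ge2$, and let $\mu$ be a prior on $l^2$ with a finite moment of order $x$ and posterior mean $\tilde\xi^\mu$. For every $n$ and every estimator $T$,*

$$\mu\Big\{\xi:\ \mathcal L_n(\xi,\tilde\xi^\mu)-\mathcal L_n(\xi,T)>\frac{15\,x\,a_x(n)}{\sqrt n}\Big\}<e^{-x}.$$

**Proof.** By scaling, take $n=1$. Lemma 1 holds in this model, with $\xi$ in place of $\varepsilon$ in the martingale argument. So let $\nu\le e^x\mu$, and work first in dimension $k$.

We use the splitting device of [10]. For an independent copy $Z'$ of $Z$, put $Y^\pm=Y\pm Z'$. Given $\xi$, these are independent $\mathcal N(\xi,2I)$ variables with average $Y$. Let

$$\hat\xi=E_\mu(\xi\mid Y^+),\qquad F=\langle\hat\xi-\xi,Y^--\xi\rangle,\qquad A_k=\big(E_\mu|\hat\xi-\xi|^x\big)^{1/x}.$$

Integration by parts in $Y^-$ gives $E_\xi[g(Y)F]=E_\xi\langle\nabla g(Y),\hat\xi-\xi\rangle$ for $g=\ell$ and $g=e^\ell$. Since $\nabla\ell=\tilde\xi^\nu-\tilde\xi^\mu$,

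$$\mathcal R(\nu,\mu)=E_\nu\langle\nabla\ell,\xi-\hat\xi\rangle+E_\nu\langle\nabla\ell,\hat\xi-\tilde\xi^\mu\rangle .$$

The first term is $-E_\nu(\ell F)$. The second integrand is a function of $(Y,Z')$, whose law under $P_\nu$ has density $e^\ell$ with respect to its law under $P_\mu$. Moreover, $E_\mu(\xi\mid Y,Z')=\tilde\xi^\mu$. The second term therefore equals $E_\mu\langle\nabla e^\ell,\hat\xi-\xi\rangle$, and

$$\mathcal R(\nu,\mu)=E_\mu(e^\ell F)-E_\nu(\ell F).$$

Given $(\xi,Y^+)$, the variable $F$ is centred Gaussian with variance $2|\hat\xi-\xi|^2$. By Jensen's inequality and (2),

$$E_\mu(e^\ell F)\le\big(E_\mu e^\ell|F|^x\big)^{1/x}\le e\sqrt{2x}\,A_k,$$

$$|E_\nu(\ell F)|\le\sqrt{2(x^2+2)}\,\big(E_\nu|\hat\xi-\xi|^x\big)^{1/x}\le e\sqrt{2(x^2+2)}\,A_k .$$

Thus $\mathcal R(\nu,\mu)\le e(1+\sqrt3)\,xA_k$. As $k\to\infty$, $A_k$ tends to the $L^x$ error of the posterior mean given the whole of $Y^+$. By the triangle inequality and contraction of conditional expectation, this error is at most $2a_x(1)$. Finally, $2e(1+\sqrt3)<15$. ∎

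**Corollary 2.** *Let $\beta>0$ and $|\xi|_\beta^2=\sum_jj^{2\beta}\xi_j^2$. Assume that $\int\exp(t|\xi|_\beta)\,d\mu<\infty$ for some $t>0$. There is a constant $K'$, depending only on $\mu$ and $\beta$, with the following property. For every sequence of estimators $T_n$, for $\mu$-almost every $\xi$ and all large $n$,*

$$\mathcal L_n(\xi,\tilde\xi^\mu)\le\mathcal L_n(\xi,T_n)+K'\,n^{-\frac{2\beta}{2\beta+1}}\;n^{-\frac1{4\beta+2}}(\log n)^2 .$$

**Proof.** Take $x=2\log n$ with $n\ge3$. Use the estimator that retains the first $J=\lceil n^{1/(2\beta+1)}\rceil$ coordinates of $Y^{(n/2)}$. Then

$$a_x(n)\le J^{-\beta}\big(E_\mu|\xi|_\beta^x\big)^{1/x}+\sqrt{2(J+x)/n}=O\big(n^{-\beta/(2\beta+1)}\log n\big).$$

The exceptional sets of Theorem 4 have prior probability below $n^{-2}$, so the Borel–Cantelli lemma applies. ∎

**Remark 2.** The remainder is polynomially smaller than the minimax rate $n^{-2\beta/(2\beta+1)}$ over Sobolev balls. Wherever the competitor's risk dominates the remainder, the ratio of the two risks has upper limit at most one, outside a $\mu$-null set. The corollary applies to every prior on a Sobolev ball, with no thickness or smoothness condition. The null set depends on the sequence $T_n$, as constant estimators show it must.

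## 7. Final comments

The Bayes estimator is optimal on average by construction. When $\sigma/\tau$ is small, the results above show that, against any fixed competitor, it is also optimal up to a small fraction of the classical risk at most parameter values. In dimension $d$, a gain of a fixed fraction of that risk is confined to prior probability exponentially small in $\sqrt d$, and this order is attained. For the sample mean, it is confined to prior probability exponentially small in $d$.

The lower bounds are proved only for isotropic covariances. We have not determined the exact constant in Theorem 3(ii), nor the exact behaviour of $G_I(x)$ when $x$ stays bounded or is comparable with $d$. The $l^2$ valued Poisson process and the covariance operator model of [1] raise the same question and are not treated here.
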